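\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\val}{val}

\title{Complexity of Exact Evaluation of the Mean Cycle Time\\ in Stochastic Max-Plus Systems of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study max-plus linear systems in which every entry of the transition matrix is either a fixed nonnegative rational constant or an independent nonnegative random variable. The order and the constants are fixed. The input consists of the distributions, which have finite support and are written in binary. For one second-order matrix with a zero row, Krivulin expressed the mean cycle time by an integral that allows an arbitrary distribution. We ask how far this result extends.

We prove a dichotomy that holds in every order. Either a matrix with random entries satisfies an explicit condition under which Krivulin's formula applies, and then its mean cycle time is computable in polynomial time, or comparing two sums of its mean cycle times is PSPACE-complete. In the second case, approximation within $2^{-L}$, with $L$ in unary, is NP-hard, and a digit with a position given in binary is computable in polynomial time if and only if $\mathrm{P}=\mathrm{PSPACE}$. The second case includes matrices of order two with a single random entry.
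\end{abstract}

\section{Introduction}

The mean cycle time is the basic performance measure of a stochastic system that is linear over the max-plus semiring \cite{BCOQ}. Exact values are known mainly for second-order matrices with special distributions of the entries. In \cite{K}, Krivulin surveys these solutions and adds several for matrices with one random entry and three constants. All but one of the added solutions require an exponential distribution. The remaining one, for a matrix with a zero row, is valid for a general distribution.

It is natural to look for more solutions of the last kind, with other constants, more random entries, or a higher order. In this paper we determine all cases in which efficient exact evaluation is possible for arbitrary finite distributions, assuming that the constants are nonnegative rationals and that $\mathrm{P}\ne\mathrm{PSPACE}$. They are precisely the cases that reduce to Krivulin's matrix. Every other matrix with a random entry leads to a PSPACE-complete problem.

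Section~2 describes the problem and the known formulas, and Section~3 reviews related work on complexity. The results are stated in Section~4 and proved in the Appendix.

\section{Preliminary Observations}

\subsection{A Motivating Example}

Two machines exchange parts once per cycle. The first has a random processing time $\alpha_k$, known through a histogram, and the second has a constant processing time $d$. The two transfers take constant times $b_1$ and $b_2$. The completion epochs evolve under the matrix
\begin{equation}\label{E-ex}
\begin{pmatrix}\alpha_k&b_1\\ b_2&d\end{pmatrix}.
\end{equation}
When $d=0$, the mean cycle time is obtained from the histogram by a short summation. We shall see that for every fixed rational $d>0$ exact evaluation is intractable.

\subsection{Problem Representation}

Let $\bm z(k)=A(k)\bm z(k-1)$ and $\bm z(0)=\bm 0$, where the matrices have order $n$ and products are taken in max-plus algebra. Denote by $\|\bm z\|$ the largest component of $\bm z$. The mean cycle time is the almost sure limit
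$$
\lambda=\lim_{k\to\infty}\frac1k\|\bm z(k)\|=\lim_{k\to\infty}\frac1k\mathsf E\|\bm z(k)\|.
$$

A \emph{pattern} specifies $n$, a nonempty set of random entries, and a nonnegative rational value for every other entry. A \emph{system} with this pattern assigns to each random entry a distribution on finitely many nonnegative rationals. Values and probabilities are rational numbers written in binary. The entries are independent of each other and i.i.d.\ in $k$.

For a fixed pattern, we consider three problems.
\begin{description}
\item[Comparison.] Given two lists of systems, decide whether the sum of the mean cycle times is larger for the first list than for the second.
\item[Approximation.] Given a system and $L$ in unary, find $\lambda$ within $2^{-L}$.
\item[Digit.] Given a system and an integer $i$ in binary, find the binary digit of $\lambda$ in position $i$.
\end{description}

\subsection{Previous Results}

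Second-order matrices with exponential, uniform, Bernoulli and geometric entries are treated in \cite{O,R,JM}. For discrete distributions, \cite{O,R} use the Markov chain formed by the differences of the state components. With binary data this chain can have exponentially many states.

The solution in \cite{K} avoids the chain. If $\alpha_k\ge0$ has distribution function $F$ and finite mean, then
\begin{equation}\label{E-K}
A(k)=\begin{pmatrix}\alpha_k&c\\0&0\end{pmatrix},
\qquad
\lambda=\mathsf E\alpha_1+\int_0^c\frac{F(t)F(c-t)(1-F(t))}{1-F(t)F(c-t)}\,dt.
\end{equation}
The derivation needs $F(t)F(c-t)<1$, which holds when $\mathsf P\{\alpha_1>c/2\}>0$. Otherwise no cycle has mean weight above $c/2$, and $\lambda=c/2$. Atoms of $F$ affect the derivation only at countably many points $t$, and so leave the integral unchanged.

\section{An Overview of Related Complexity Results}

The closest result is that of Blondel, Gaubert and Tsitsiklis \cite{BGT}, who show that approximating the max-plus Lyapunov exponent of a finite set of matrices is NP-hard. There the matrices form the input, and their order grows. We know of no earlier hardness result for a fixed pattern with independent entries.

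Fearnley and Jurdzi\'nski \cite{FJ} prove that reachability for automata with one bounded counter is PSPACE-complete. The recent paper \cite{One} obtains the same conclusion with one control state. We borrow from \cite{FJ} the idea of storing a stack of counters in the digits of one number and testing its leading digits. These theorems do not apply directly here, because in our setting each step may be taken with either sign. We therefore need a gap in the \emph{length} of the shortest run.

As in \cite{CFLS}, the gap comes from interactive proofs. Let $\varphi$ be a 3-CNF formula in Boolean variables $x_1,y_1,\dots,x_m,y_m$ and auxiliary variables. Put
$$
\val(\varphi)=\max_{x_1}\mathsf E_{y_1}\cdots\max_{x_m}\mathsf E_{y_m}
\bm 1\{\text{some choice of the auxiliary variables satisfies }\varphi\},
$$
where the $y_j$ are fair bits. Every language in PSPACE has an interactive proof with public coins and perfect completeness \cite{S,FGMSZ}. Writing the verifier's final test as a formula gives the form that we use: \emph{it is PSPACE-hard to distinguish $\val(\varphi)=1$ from $\val(\varphi)\le1/2$.} For $m=0$ this is the satisfiability problem.

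We also expand $\lambda$ over the words between two regeneration times, in the spirit of the series of Baccelli and Hong \cite{BH}.

\section{Results for Matrices of Arbitrary Order}

\subsection{Matrices of Zero-Row Type}

For a pattern with one random entry, let $A[w]$ be the matrix with this entry set to $w$. We say that a pattern has \emph{zero-row type} if it has exactly one random entry, this entry is diagonal, say $(1,1)$, and for some $c\ge0$
\begin{equation}\label{E-type}
(A[0]^j)_{11}=c\lfloor j/2\rfloor\qquad\text{for all }j\ge0.
\end{equation}

\begin{theorem}\label{T-easy}
A system whose pattern has zero-row type has the same mean cycle time as the matrix in \eqref{E-K}. For such a pattern, Comparison, Approximation and Digit are solvable in polynomial time.
\end{theorem}

\subsection{All Other Matrices}

Our main result is the converse.

\begin{theorem}\label{T-hard}
Fix any pattern that does not have zero-row type.
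\begin{enumerate}
\item[(a)] Comparison is PSPACE-complete under polynomial-time many-one reductions, even with four systems in each list.
\item[(b)] Approximation is NP-hard under polynomial-time Turing reductions.
\item[(c)] Digit is solvable in polynomial time if and only if $\mathrm P=\mathrm{PSPACE}$.
\end{enumerate}
\end{theorem}

The proof moves one atom of the distribution and examines the second difference of $\lambda$. Only those words of matrices contribute in which two optimal walks are tied. We arrange that a shortest such word describes a winning strategy for $\varphi$, and that all such words are substantially longer when $\val(\varphi)\le1/2$.

The theorem concerns high precision and general finite distributions. It does not exclude formulas for special distributions, or estimates by simulation. We do not prove PSPACE-hardness for lists of length one.

\subsection{Second-Order Matrices}

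For the matrix \eqref{E-ex} we have $(A[0]^2)_{11}=b_1+b_2$ and $(A[0]^3)_{11}=b_1+b_2+d$. Thus \eqref{E-type} forces $d=0$, and for $d=0$ it holds with $c=b_1+b_2$. In particular, for every rational $c>0$, Theorem~\ref{T-hard} applies to
$$
\begin{pmatrix}\alpha_k&0\\0&c\end{pmatrix},\qquad
\begin{pmatrix}c&\alpha_k\\0&0\end{pmatrix},\qquad
\begin{pmatrix}c&0\\\alpha_k&0\end{pmatrix},\qquad
\begin{pmatrix}\alpha_k&c\\c&c\end{pmatrix}.
$$
These are all the matrices with one random entry that are solved in \cite{K} under the exponential assumption.

\begin{thebibliography}{99}
\bibitem{BCOQ} F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat, \emph{Synchronization and Linearity}, Wiley, 1992.
\bibitem{BH} F. Baccelli, D. Hong, Analytic expansions of max-plus Lyapunov exponents, \emph{Ann. Appl. Probab.} 10 (2000), 779--827.
\bibitem{BGT} V. D. Blondel, S. Gaubert, J. N. Tsitsiklis, Approximating the spectral radius of sets of matrices in the max-algebra is NP-hard, \emph{IEEE Trans. Automat. Control} 45 (2000), 1762--1765.
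\bibitem{BCP} A. Borodin, S. Cook, N. Pippenger, Parallel computation for well-endowed rings and space-bounded probabilistic machines, \emph{Inform. Control} 58 (1983), 113--136.
\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund, P. Shor, Random debaters and the hardness of approximating stochastic functions, \emph{SIAM J. Comput.} 26 (1997), 369--400.
\bibitem{FJ} J. Fearnley, M. Jurdzi\'nski, Reachability in two-clock timed automata is PSPACE-complete, arXiv:1302.3109.
\bibitem{FGMSZ} M. F\"urer, O. Goldreich, Y. Mansour, M. Sipser, S. Zachos, On completeness and soundness in interactive proof systems, \emph{Adv. Comput. Res.} 5 (1989), 429--442.
\bibitem{JM} A. Jean-Marie, Analytical computation of Lyapunov exponents in stochastic event graphs, in \emph{Performance Evaluation of Parallel and Distributed Systems: Solution Methods}, CWI, 1994.
\bibitem{K} N. Krivulin, Evaluation of the mean cycle time in stochastic discrete event dynamic systems, \emph{Proc. QTNA'11}, ACM, 2011, 93--100; arXiv:1212.6098.
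\bibitem{O} G. J. Olsder, J. A. C. Resing, R. E. de Vries, M. S. Keane, G. Hooghiemstra, Discrete event systems with stochastic processing times, \emph{IEEE Trans. Automat. Control} 35 (1990), 299--302.
\bibitem{One} Reachability with one bounded counter is PSPACE-complete with one state, arXiv:2612.41091.
\bibitem{R} J. A. C. Resing, R. E. de Vries, G. Hooghiemstra, M. S. Keane, G. J. Olsder, Asymptotic behavior of random discrete event systems, \emph{Stochastic Process. Appl.} 36 (1990), 195--216.
\bibitem{S} A. Shamir, $\mathrm{IP}=\mathrm{PSPACE}$, \emph{J. ACM} 39 (1992), 869--877.
\end{thebibliography}

\appendix
\section{Solution Procedures}

\subsection{Walks and Upper Bounds}\label{A-walks}

Regard the entry $a_{ij}$ as the weight of an arc from $j$ to $i$. Suppose there is one random entry, placed at $(1,1)$ or $(1,2)$, and call its arc \emph{special}. For a word $w=w_1\cdots w_k$ of values, let $V(w)$ be the largest weight of a $k$-step walk from the head of the special arc to its tail, where step $i$ uses $A[w_i]$. All entries are finite and bounded, so $V(\alpha_1\cdots\alpha_k)/k\to\lambda$.

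Fix a letter $\beta\ge0$, the \emph{filler}, and let all letters be at least $\beta$. The positions of the other letters are \emph{marked}. Sorting the walks by the marked times at which they use the special arc gives
\begin{equation}\label{E-V}
V(w)=\max_S\Bigl(H(S)+\sum_{i\in S}w_i\Bigr).
\end{equation}
Here $S$ ranges over sets of marked positions. The number $H(S)$ is the largest weight of a walk that uses the special arc at all times in $S$, when this arc has weight $0$ at those times and $\beta$ at other times. We call the expression in parentheses the \emph{value} of $S$.

In the diagonal case, put $h(j)=(A[\beta]^j)_{11}$. Then $H(S)$ is the sum of $h(d-1)$ over the successive differences $d$ of $\{0\}\cup S\cup\{k+1\}$.

In the off-diagonal case we take $\beta=0$. Call $S$ \emph{admissible} if it avoids $1$ and $k$ and contains no two consecutive positions. If the constants are at most $\theta$, then $0\le H(S)\le\theta k$ for admissible $S$, and $H(S)=-\infty$ otherwise. The \emph{ideal value} of an admissible set is $\sum_{i\in S}w_i$.

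\begin{proof}[Proof of Theorem~\ref{T-easy}]
Take $\beta=0$. By \eqref{E-V}, $\lambda$ depends on the constants only through $h$. The matrix in \eqref{E-K} has $h(j)=c\lfloor j/2\rfloor$, which proves the first statement. For a finite distribution, the integrand in \eqref{E-K} is a step function with linearly many steps. So $\lambda$ is found as a fraction in polynomial time, and any digit is found by modular exponentiation.
\end{proof}

\paragraph{Membership in PSPACE.} For any pattern, scale all entries to integers in $[0,W]$. Subtracting $\|\bm z(k)\|$ from each component of $\bm z(k)$ gives a Markov chain on $\{-W,\dots,0\}^n$. Let $P$ be its transition matrix, $\bm e$ its initial distribution, and $\bm r$ the vector of expected increments of $\|\bm z(k)\|$. Then
$$
\lambda=\lim_{x\downarrow0}x\,\bm e^T(I-(1-x)P)^{-1}\bm r
$$
in ordinary arithmetic. By Cramer's rule, $\lambda$ is a ratio of two coefficients of determinants that are polynomials in $x$. The matrices have exponential size, and their entries are computable in polynomial time. Such determinants, as well as integer arithmetic, need space only polylogarithmic in the size of the operands \cite{BCP}. Hence Comparison and Digit are in PSPACE.

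\paragraph{Reduction to one random entry.} Suppose a pattern has several random entries. If one is off the diagonal, keep it and give the others point distributions. Otherwise keep one, say $(1,1)$, and give the others a constant value $d>\frac12\max_{i\ne1}(a_{1i}+a_{i1})$. Then $(A[0]^j)_{11}\ge(j-2)d$ and $(A[0]^2)_{11}<2d$, so \eqref{E-type} fails.

From now on, the pattern has one random entry and does not have zero-row type. Implied constants depend only on the pattern.

\subsection{Words With Two Competing Optimal Sets}

We first choose the filler in the diagonal case. Let $\rho$ be the maximum cycle mean of $A[0]$. We have $\rho>0$, since otherwise \eqref{E-type} holds with $c=0$. The function
$$
g_0(j)=\rho j-(A[0]^j)_{11}
$$
is nonnegative and subadditive, with $g_0(0)=0$ and $g_0(1)=\rho$. By the cyclicity theorem for irreducible max-plus matrices \cite{BCOQ}, there are $j_0,\chi\ge1$ with $g_0(j+\chi)=g_0(j)$ for $j\ge j_0$.

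If $g_0$ vanishes at some $j\ge1$, take $\beta=0$. Otherwise let $\gamma$ be the smallest positive difference between values of $g_0$, fix a rational $0<\varepsilon<\gamma/(j_0+\chi)$, and take $\beta=\rho-\varepsilon>0$. In both cases $g(j)=\rho j-h(j)$ is nonnegative and subadditive, and takes finitely many values. Hence we may define
\begin{equation}\label{E-tau}
\tau=\max_{i,j\ge0}\bigl(h(i+j+1)-h(i)-h(j)\bigr).
\end{equation}

A \emph{template} is a word made of $N$ identical \emph{frames}, with one \emph{test} position between consecutive frames. Each frame consists of $K$ \emph{slots} and some fillers. In the off-diagonal case we also put a filler at each end of the word.

Each slot has a rational base value greater than $\beta$ and an orientation $\pm1$. Tests have base value $\tau$ and orientation $+1$ in the diagonal case, and base value $0$ and orientation $-1$ in the off-diagonal case. Slots and tests are the marked positions. Such a position is \emph{active} for $S$ if it has orientation $+1$ and lies in $S$, or has orientation $-1$ and does not.

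\begin{lemma}\label{L-template}
Given $K_0$ and $N$, one can compute in time polynomial in $K_0$ and $\log N$ the frame of a template with $K_0\le K\le K_0+O(1)$ slots and $O(K)$ fillers, such that the following holds. (Optimality refers to ideal values in the off-diagonal case.)
\begin{enumerate}
\item[(i)] The set for which all marked positions are active and the set for which none is active are both optimal.
\item[(ii)] For every optimal set, the slots of each frame are all active or all inactive, and every test next to an active frame is active.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The off-diagonal case.} Take $K\ge3$ odd and no fillers in the frame. Give the slots the values $1,2,\dots,2,1$. These are the degrees in a path on $K$ vertices, so the weight of an independent set is the number of edges that it covers. Only the odd slots and the even slots cover all edges. A test has weight $0$, and can be chosen exactly when both neighboring frames use their even slots. Orienting the odd slots by $+1$ and the even slots by $-1$ gives (i) and (ii).

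\emph{The diagonal case.} For $d\ge1$ put
$$
f(d)=\tau+h(d-1)-\rho d=\tau-\rho-g(d-1).
$$
By \eqref{E-tau}, $f$ is subadditive, and some pair $(a,b)$ is \emph{tight}, which means $f(a+b)=f(a)+f(b)$. A bounded subadditive function is nonnegative, so $f\ge0$ and $\tau\ge\rho>\beta$. Up to a term independent of $S$, the value of $S$ equals
\begin{equation}\label{E-f}
\sum_d f(d)+\sum_{i\notin S,\ i\text{ marked}}(\tau-w_i),
\end{equation}
where $d$ runs over the successive differences of $\{0\}\cup S\cup\{k+1\}$.

\emph{Case 1: some tight pair has $f(a)>0$ and $f(b)>0$.} Choose such a pair with $f(a+b)$ maximal. Then neither $(a+b,a)$ nor $(a+b,b)$ is tight. Take $K\ge3$ odd. Place the marked positions so that the successive differences, including those to $0$ and $k+1$, alternate between $a$ and $b$. Give the slots the values $\tau-\mu,\tau-2\mu,\dots,\tau-2\mu,\tau-\mu$.

Omitting an isolated marked position leaves the first sum in \eqref{E-f} unchanged. Omitting two or more consecutive marked positions lowers it by at least $1/D_0$, where $D_0$ is a common denominator of the values of $f$. Choose $\mu>0$ with $2KN\mu<1/D_0$ and $\tau-2\mu>\beta$. The optimal sets are then the complements of the optimal independent sets from the off-diagonal case. Reversing all orientations used there gives (i) and (ii).

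If Case 1 does not hold, then $f(a)=0$ for some $a$, and $f$ vanishes on all multiples of $a$. Two cases remain.

\emph{Case 2: Case 1 fails and $g_0(j_1)=0$ for some $j_1\ge1$.} We show that this is impossible. Here $g=g_0$. Write $v=\tau-\rho$, so that $f(d)+g(d-1)=v$.

Suppose $0<f(d)<v$. Take a multiple $J>d$ of $aj_1$ and put $d'=J+1-d$. Since $f(J)=g(J)=0$, we have $g(J-1)=f(J+1)=v$. Subadditivity of $g$ gives $g(d-1)+g(d'-1)\ge v$, that is,
$$
f(d)+f(d')\le v=f(d+d').
$$
So $(d,d')$ is tight and $f(d')=v-f(d)>0$, which is Case 1.

Therefore $f$ and $g$ take only the values $0$ and $v$. From $g(1)=\rho$ we get $v=\rho$ and $f(2)=0$. Hence $f$ vanishes at even numbers and $f(d+2)\le f(d)$. Since $f(ij_1+1)=\rho$ for all $i$, it follows that $f=\rho$ at all odd numbers. Thus $h(j)=2\rho\lfloor j/2\rfloor$, and the pattern has zero-row type, a contradiction.

\emph{Case 3: Case 1 fails and $g_0(j)>0$ for all $j\ge1$.} Separating the loops from a closed walk gives
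$$
g(j)=\min_{0\le i\le j}\bigl(\varepsilon i+g_0(j-i)\bigr).
$$
Let $\bar g$ be the periodic function on $\mathbb Z$ that agrees with $g_0$ from $j_0$ on. Put $B=\min\bar g\ge\gamma$, and let $r(j)<\chi$ be the least $i\ge0$ with $\bar g(j-i)=B$. Then
\begin{equation}\label{E-g}
g(j)=\min\bigl(\varepsilon j,\ B+\varepsilon r(j)\bigr).
\end{equation}
Indeed, for $j<j_0+\chi$ both sides equal $\varepsilon j<\gamma$. For larger $j$, the terms with $1\le j-i<j_0$ exceed $\varepsilon j$. The terms with $j-i\ge j_0$ and $g_0(j-i)\ne B$ exceed $B+\varepsilon\chi$.

Let $r=\max_jr(j)$. As $\min f=0$, we have $\tau-\rho=\max g=B+\varepsilon r$. Take a large multiple $d$ of $a$. The frame consists of $r$ fillers, then $K=d-1-2r$ slots of value $\rho-\omega$, then $r$ fillers, where $\omega=(B-\varepsilon r)/K$. For large $d$ we have $0<\omega<\varepsilon$. All orientations are $+1$.

The value of $S$ is $\sum_{i=1}^kw_i$ plus the sum of the gains
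$$
\sum_{i\in I}(\rho-w_i)-g(|I|)
$$
over the maximal intervals $I$ of positions outside $S$. The partial sums of $\rho-w_i$ rise from $0$ to $B+\varepsilon r$ along each frame and return to $0$ at each test.

If $I$ consists of fillers only, its gain is zero. If $I$ consists of whole frames and the tests between them, then $d$ divides $|I|+1$. So $g(|I|)=B+\varepsilon r$, and the gain is again zero. Any other $I$ contains a marked position, so its sum is less than $\varepsilon|I|$. It also borders on a slot, so its sum is at most $(B+\varepsilon r)-(\varepsilon r+\omega)<B$. By \eqref{E-g}, its gain is negative. This proves (i) and (ii).
\end{proof}

\subsection{Encoding a Formula by Signed Sequences}

Let $\varphi$ be as in Section~3. Put
$$
q=16(m+1),\qquad N_j=q^{m-j},\qquad N=N_0.
$$
We use one slot for each variable of $\varphi$, two slack slots for each clause, and marker slots $e_0,\dots,e_m$, $x_1',\dots,x_m'$ and $y_1',\dots,y_m'$. Dummy slots bring the total to a number $K\ge3$ supplied by Lemma~\ref{L-template}.

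The \emph{rare letters} are the \emph{items} $(b,0)$ and $(b,1)$ for each slot $b$, and the \emph{tests} $T_1,\dots,T_m$. Write $z=(e_0,1)$, and set
$$
M=2K+m,\qquad R=(K+1)N-1,\qquad\delta=\frac1{(8m+2)(K+1)}.
$$

A \emph{signed sequence} is a sequence of rare letters, each with a sign $\pm1$. For a sequence or a segment of it, let $c(\cdot)$ be the signed count of a letter, and let $\ell=c(1,0)+c(1,1)$ be the signed count of the first slot. For $0\le j\le m$, the group $\Phi_j$ consists of the following linear forms:
\begin{itemize}
\item $\ell-N_jc(e_j,1)$;
\item if $j\ge1$, the form $c(y_j,1)-N_jc(y_j',1)$;
\item if $j<m$, the forms $c(x_{j+1},1)-N_jc(x'_{j+1},1)$ and $c(y_{j+1},1)-c(y_{j+1},0)$;
\item if $j=m$, the form $c(b,0)+c(b,1)-\ell$ for each slot $b$;
\item if $j=m$, for each clause with slack slots $b,b'$, the sum of the counts of the three items that make its literals true, plus $c(b,1)+c(b',1)-3\ell$.
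\end{itemize}
For $1\le j\le m$ we also define $\Gamma_j=(q-1)\ell-qN_jc(T_j)$.

List the forms in the order $\Phi_0,\Gamma_1,\Phi_1,\dots,\Gamma_m,\Phi_m$. Multiply them by $1,G,G^2,\dots$, where $G$ is $8R$ times the largest absolute value of a coefficient, and add. The result is one linear form $\kappa$, the \emph{code}. Its coefficients $\kappa(a)$ are integers with polynomially many bits. We have $\kappa(T_j)=-\sigma_j$, where $\sigma_j=qN_jU_j$ and $U_j$ is the multiplier of $\Gamma_j$.

On sequences of length at most $2R$, every form has absolute value at most $G/4$. So the forms below any given one contribute less than half of its multiplier. For such sequences we conclude:
\begin{equation}\label{E-digits}
\begin{split}
\kappa=0&\ \Longrightarrow\ \text{all forms vanish};\\
0\le\kappa\le\sigma_j&\ \Longrightarrow\ \text{all forms above $\Gamma_j$ vanish and }0\le\Gamma_j\le qN_j.
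\end{split}
\end{equation}

Call a signed sequence \emph{balanced} if its code is zero, $c(z)>0$, and the prefix preceding each positive occurrence of $T_j$ has code in $[0,\sigma_j]$.

\begin{lemma}\label{L-seq}
Every balanced sequence has length at least $R$.
\begin{enumerate}
\item[(i)] If $\val(\varphi)=1$, there is a balanced sequence with all signs positive and one occurrence of $z$. It consists of $N$ frames separated by single tests, and each frame lists one item of every slot, in order.
\item[(ii)] If $\val(\varphi)\le1/2$, every balanced sequence has length at least $(1+\delta)R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a $q$-ary tree of depth $m$. At a node of depth $j<m$, choose $x_{j+1}$ by a winning strategy, and give $y_{j+1}$ each value in half of the children. Each leaf yields a frame, with auxiliary and slack bits chosen so that the clause forms vanish.

In the first leaf below each node of depth $j$, set $e_j=1$, $y_j'=y_j$ and $x_{j+1}'=x_{j+1}$, where these slots exist. Set all other markers to $0$. List the leaves in order, and put $T_j$ between consecutive siblings of depth $j$.

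The group $\Phi_j$ vanishes on each node of depth $j$, and $\Gamma_j$ vanishes on each node of depth $j-1$. So the total code is zero. Just before the $i$th of the $q-1$ tests $T_j$ within a node, the forms above $\Gamma_j$ vanish and $\Gamma_j=(q-i)N_j$. The code of the prefix therefore lies in $[0,\sigma_j]$.

(ii) Consider a balanced sequence. We may assume that its length is at most $2R$, so that all forms vanish. Then $\ell=Nc(z)$, the items have signed total $K\ell$, and the tests have signed total $(N-1)c(z)$. The length is thus $Rc(z)$ plus twice the number of negative terms. This proves the first assertion of the lemma, and lets us assume $c(z)=1$.

A \emph{node of depth $j$} is a segment with $\ell=N_j$ such that $\Phi_j$ and all higher forms vanish on the two prefixes that end at its endpoints. The whole sequence is a node of depth $0$.

Within a node of depth $j-1$, the signed count of $T_j$ is $q-1$. Consider the test at which this count, taken from the start of the node, first reaches $i$. By \eqref{E-digits}, the part of the node before this test has $\ell=i'N_j$ for an integer $i'$, and
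$$
q(i-1)\le(q-1)i'\le qi.
$$
For $2\le i\le q-2$ this forces $i'=i$. The $q-4$ segments between these tests are therefore disjoint nodes of depth $j$, which we call the children. Repeating the construction gives a tree with $(q-4)^m\ge3N/4$ leaves.

Let $\nu(u)$ be the number of negative terms in a node $u$, and $\nu$ their total number. Call a leaf \emph{good} if it has no negative term. There are at least $3N/4-\nu$ good leaves. Each contains exactly one item of every slot, and these items satisfy $\varphi$.

In a node $u$ of depth $j<m$, the signed counts of the two items of $x_{j+1}$ are multiples of $N_j$ with sum $N_j$. So one count is at least $N_j$, and we call its bit $x(u)$. The other count is at most $0$, so that item has at most $\nu(u)$ positive occurrences in $u$. For $j\ge1$ we define $y(u)$ in the same way from $y_j$.

For an assignment $\pi$ of $x_1,y_1,\dots,x_j,y_j$, let $\val(\pi)$ be the value of the remaining game. Let $Z(u,\pi)$ count the good leaves below a node $u$ of depth $j$ that agree with $\pi$. We claim that
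\begin{equation}\label{E-Z}
Z(u,\pi)\le N_j\val(\pi)+4(m-j)\nu(u).
\end{equation}
This is clear for $j=m$. For $j<m$, at most $\nu(u)$ good leaves disagree with $x(u)$. At most $\nu(u)$ disagree with $y(v)$ for the child $v$ that contains them. Hence
$$
Z(u,\pi)\le2\nu(u)+\sum_vZ\bigl(v,\pi\,x(u)\,y(v)\bigr).
$$
Each of the two items of $y_{j+1}$ has at most $N_j/2+\nu(u)$ positive occurrences in $u$. A child $v$ contains at least $N_{j+1}$ positive occurrences of the item with bit $y(v)$. Therefore
$$
\sum_vN_{j+1}\val\bigl(\pi\,x(u)\,y(v)\bigr)
\le\Bigl(\frac{N_j}2+\nu(u)\Bigr)\sum_{y=0,1}\val\bigl(\pi\,x(u)\,y\bigr)
\le N_j\val(\pi)+2\nu(u).
$$
Since $\sum_v\nu(v)\le\nu(u)$, induction gives \eqref{E-Z}.

At the root we obtain $3N/4-\nu\le N/2+4m\nu$. Thus $2\nu\ge N/(8m+2)\ge\delta R$, as required.
\end{proof}

\subsection{The Second Difference of the Mean Cycle Time}

We now construct the distributions. Each rare letter $a$ takes its base value $b(a)$ and orientation $o(a)$ from its slot in the template, or from the tests. In the diagonal case, let $D$ be a common denominator of the base values, the constants and $\beta$. In the off-diagonal case, let $D=1$. Put
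$$
\eta=\frac1{8DR\max_a|\kappa(a)|},
$$
and fix a rational $s$ with $0<s\le\eta/(8R)$.

The letter $a$ receives the value $b(a)+o(a)\eta\kappa(a)$. The value of $z$ is further shifted by a parameter $\xi\in[-s,s]$. All these values exceed $\beta$. Letters are treated as distinct symbols even if their values coincide.

Let $p$ be a large integer, and put $\Lambda=240pR$. In the off-diagonal case we assume that the constants are at most $\theta=s/(4\Lambda)$. This is no restriction: we may divide the constants by a large integer, and afterwards multiply all entries, and hence $\lambda$, by the same integer.

Finally, add a letter $u$ whose value is an integer exceeding three times every constant and every other letter. Give probability $1/3$ to $u$, probability $2^{-p}$ to each rare letter, and the rest to $\beta$. For large $p$ the rest is at least $1/3$. Denote the resulting mean cycle time by $\lambda(\xi)$, and put
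$$
\Delta=\lambda(s)+\lambda(-s)-2\lambda(0).
$$

\begin{lemma}\label{L-gap}
Let $p$ exceed a suitable polynomial in $M$ and $1/\delta$. Then
\begin{align*}
\val(\varphi)=1&\ \Longrightarrow\ 2^{-(1+\delta/8)pR}\le\Delta/s\le2^{-(1-\delta/8)pR},\\
\val(\varphi)\le1/2&\ \Longrightarrow\ 0\le\Delta/s\le2^{-(1+7\delta/8)pR}.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Splitting into blocks.} A \emph{separator} is an occurrence of $u$ whose two neighbors differ from $u$. Every optimal walk uses the special arc at each separator. Otherwise we could reroute it by changing three consecutive steps, and gain more than we lose. So $V$ is additive over the separators and the \emph{blocks} between consecutive separators.

In a two-sided i.i.d.\ sequence of letters, let $\psi(w)$ be the probability that the block $w$ starts at position $1$. Write $V_\xi$ to show the dependence of $V$ on $\xi$. The ergodic theorem gives
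\begin{equation}\label{E-Delta}
\Delta=\sum_w\psi(w)\Delta(w),\qquad\Delta(w)=V_s(w)+V_{-s}(w)-2V_0(w).
\end{equation}
By \eqref{E-V}, $V_\xi(w)$ is convex and $|w|$-Lipschitz in $\xi$. Thus $0\le\Delta(w)\le2s|w|$.

\emph{The lower bound.} Let $\val(\varphi)=1$. Insert the sequence from Lemma~\ref{L-seq}(i) into the template, and call the resulting word $w$. Take $\xi=0$, and use ideal values in the off-diagonal case.

The perturbation of the base values changes the difference between any two sets by less than $1/D$. So every optimal set is also optimal for the template. For such a set, the value equals a constant plus $\eta$ times the total code of its active positions.

By Lemma~\ref{L-template}(ii), each maximal run of active positions begins with a test or at the start of the sequence. It ends with a test or at the end of the sequence. The prefix code is nonnegative before a test, nonpositive after a test, and zero at both ends. Hence every run has code at most $0$.

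The two sets in Lemma~\ref{L-template}(i) have total active code $0$, so both are optimal. Exactly one of them contains the single occurrence of $z$. This gives $\Delta(w)\ge s$ in the diagonal case, and $\Delta(w)\ge s-2\theta|w|\ge s/2$ in the off-diagonal case.

The word $w$ has $R$ rare letters and $O(R)$ fillers. Surrounding it by $\beta u$ and $u\beta$ makes it a block, so $\psi(w)\ge2^{-pR-O(R)}$. The lower bound follows from \eqref{E-Delta}.

\emph{Contributing blocks give balanced sequences.} Let $w$ be a block with $\Delta(w)>0$, of length at most $\Lambda$, and with at most $2R$ rare letters. Since $V_\xi(w)$ is not affine, for some $\xi$ there are optimal sets $S$ and $S'$ containing different numbers of occurrences of $z$.

List the rare letters in the symmetric difference of $S$ and $S'$. Give the letter $a$ at position $i$ the sign $o(a)(\bm1_S(i)-\bm1_{S'}(i))$. After exchanging $S$ and $S'$ if necessary, we have $c(z)>0$.

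For a position $k$, put $X_k=\sum_{i<k}(\bm1_S(i)-\bm1_{S'}(i))w_i$, and let $\kappa_k$ be the code of the signed sequence before $k$. Then $X_k$ is the sum of a multiple of $1/D$, the term $\eta\kappa_k$, and an error of at most $2Rs\le\eta/4$. Also $|\eta\kappa_k|\le1/(4D)$.

Suppose a positive $T_j$ stands at position $k$.

In the diagonal case, $k\in S\setminus S'$ and $w_k=\tau-\eta\sigma_j$. By \eqref{E-tau}, the set $S'\cup\{k\}$ is within $\eta\sigma_j$ of the optimum. The value of any set that contains $k$ is the sum of $w_k$, a left part and a right part, and $S$ maximizes both parts. So the left part of $S$ exceeds that of $S'\cup\{k\}$ by a number in $[0,\eta\sigma_j]$. This number is $X_k$ plus a multiple of $1/D$.

In the off-diagonal case, $k\in S'\setminus S$ and $w_k=\eta\sigma_j$. The part of either set before $k$ and the part of the other set after $k$ together form an admissible set. Comparing these two sets with $S$ and $S'$ gives $-\theta\Lambda\le X_k\le\eta\sigma_j+\theta\Lambda$.

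In both cases, $\eta\kappa_k$ plus a multiple of $1/D$ lies within $\eta/2$ of $[0,\eta\sigma_j]$. Since $\eta\sigma_j\le1/(8D)$, the multiple is zero. As $\kappa_k$ is an integer, $0\le\kappa_k\le\sigma_j$. The same argument, applied to the equality of the values of $S$ and $S'$, shows that the total code is zero. Thus the sequence is balanced.

\emph{The upper bounds.} Put $R'=R$ if $\val(\varphi)=1$, and $R'=\lceil(1+\delta)R\rceil\le2R$ if $\val(\varphi)\le1/2$. By Lemma~\ref{L-seq} and the previous step, a block with $\Delta(w)>0$ is longer than $\Lambda$ or has at least $R'$ rare letters. By \eqref{E-Delta}, $\Delta/(2s)$ is at most the probability that position $0$ lies in such a block.

If this block is longer than $\Lambda$, then on one side of $0$ there are $40pR$ prescribed disjoint triples, none equal to $\beta u\beta$. This has probability at most $2(26/27)^{40pR}\le2\cdot2^{-2pR}$. Otherwise the interval $[-\Lambda,\Lambda]$ contains at least $R'$ rare letters, which has probability at most
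$$
\binom{2\Lambda+1}{R'}(M2^{-p})^{R'}\le(1400\,pM2^{-p})^{R'}.
$$
Take $p$ so large that $8400\,pM\le2^{\delta p/16}$. Then
$$
\Delta/s\le\tfrac13\,2^{-(1-\delta/16)pR'}+4\cdot2^{-2pR}.
$$
Since $\delta\le1/8$ and $(1-\delta/16)(1+\delta)\ge1+7\delta/8$, both upper bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{T-hard}}

We take $p$ polynomially bounded and divisible by $2/\delta$. All values and probabilities above then have polynomially many bits, and can be computed from $\varphi$ in polynomial time.

(a) Membership in PSPACE was shown in Appendix~\ref{A-walks}. For hardness, apply the construction a second time to the formula with no clauses. Keep $m$ and $K$, and replace $p$ by $(1+\delta/2)p$. Use a common $s$ in both constructions, and a common scaling factor in the off-diagonal case. Denote the new quantities by $\lambda'(\xi)$ and $\Delta'$. Lemma~\ref{L-gap} gives
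$$
2^{-(1+3\delta/4)pR}\le\Delta'/s\le2^{-(1+\delta/4)pR}.
$$
Hence $\Delta\ge2\Delta'$ if $\val(\varphi)=1$, and $\Delta\le\Delta'/2$ if $\val(\varphi)\le1/2$. The two cases are distinguished by the inequality
\begin{equation}\label{E-comp}
\lambda(s)+\lambda(-s)+2\lambda'(0)>\lambda'(s)+\lambda'(-s)+2\lambda(0),
\end{equation}
which is an instance of Comparison with four systems on each side.

(b) Take $m=0$, so that $\val(\varphi)=1$ if $\varphi$ is satisfiable and $\val(\varphi)=0$ otherwise. Now $R=K$ is polynomially bounded. The two sides of \eqref{E-comp} differ by at least $s2^{-2pR-1}$, so approximations with polynomially many bits decide the inequality.

(c) If $\mathrm P=\mathrm{PSPACE}$, then Digit is in P by Appendix~\ref{A-walks}. Conversely, suppose that Digit is in P. Then so is Approximation, and (b) gives $\mathrm P=\mathrm{NP}$.

For general $m$, the two sides of \eqref{E-comp} still differ by at least $s2^{-2pR-1}$. So it suffices to truncate the mean cycle times after a known, at most exponential, number of digits. It remains to compare two sums of four integers whose digits are computable in polynomial time. Carries and comparisons are expressed by a fixed number of quantifiers over digit positions. The comparison therefore lies in the polynomial hierarchy, which equals P. Hence $\mathrm P=\mathrm{PSPACE}$. \qed

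\end{document}
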